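# Estimating Lévy–Prokhorov Distribution Shifts: Exact Minimax Rates from a Telegraph Equation

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal prediction under Lévy–Prokhorov (LP) shifts requires a radius: the fraction $\rho$ of score mass that must move farther than a tolerance $\varepsilon$. We determine how many samples are needed to estimate it. For arbitrary distributions on an interval of length $K\varepsilon$, the minimax error with $n$ samples from each is of order $\min\{1,\sqrt{K/(n\log K)}\}$. The usual plug-in estimator is therefore suboptimal, and a shift can be measured with far fewer samples than there are cells of length $\varepsilon$. An explicit linear combination of $O(\log K)$ plug-in estimates attains the rate. The proof shows that the Poissonized mean of the plug-in estimator is governed by a telegraph equation, whose energy controls the bias even at complex sample sizes. As consequences, the Prokhorov metric on $[0,1]$ has minimax estimation rate $(n\log n)^{-1/3}$, and we obtain the sample complexity of calibrating a robust prediction set to an observed shift.

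## 1 Introduction

Aolaritei, Wang, Zhu, Jordan and Marzouk [1] construct conformal prediction sets that remain valid over the ambiguity set $\mathbb B_{\varepsilon,\rho}(P)=\{Q:\mathrm{LP}_\varepsilon(P,Q)\le\rho\}$, where
$$\mathrm{LP}_\varepsilon(P,Q)=\inf_{\gamma\in\Gamma(P,Q)}\gamma\{(x,y):|x-y|>\varepsilon\} \tag{1}$$
and $\Gamma(P,Q)$ is the set of couplings. They pass from data to scalar scores, so that $P$ and $Q$ are distributions on the line. In their Appendix A, they choose $\rho$ by evaluating (1) on two empirical score distributions. They report that 500–1000 scores give stable values, but give no error bound.

This raises a question: *how many scores does it take to measure an LP shift, and is the plug-in estimate the best way to do it?* The answer matters because an error in $\rho$ becomes an equal error in worst-case coverage.

For total variation (TV) on a finite alphabet, the plug-in estimator can be improved by a logarithmic factor. Those improvements treat one symbol at a time, and two obstacles prevent their use here. First, the scores cannot be rounded to a finite alphabet, since an arbitrarily small displacement can change (1) from $0$ to $1$. Second, (1) is not a sum of local terms. It is the value of a matching problem, in which one added point can alter the matching across the whole line.

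We show that the full logarithmic gain is nevertheless available, with no regularity assumption on $P$ or $Q$. Our contributions are the following.

1. **The plug-in estimator at complex sample sizes.** The Poissonized mean of the plug-in estimator is an entire function of the sample size. We represent it through a telegraph equation and bound its distance from $\rho$ throughout the right half-plane.
2. **An explicit minimax estimator.** This bound lets us extrapolate from $n$ samples to order $n\log K$ samples. The resulting estimator is minimax up to universal constants, for every $n$ and every $K\ge4$.
3. **The Prokhorov metric and robust calibration.** We deduce the minimax rate for the classical Prokhorov metric on $[0,1]$, and the sample size needed for tight worst-case coverage when $\rho$ is unknown.

The new work lies in the upper bounds. The matching lower bounds are short reductions to [3].

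### 1.1 Related Work

*Plug-in Estimation.* Harel and Mannor [8] study (1) under the name perturbed variation. On the line, their bound for the plug-in estimator is of order $\sqrt{K/n}$, and we know of no earlier estimator with a better worst-case rate. The quantity $(1-\mathrm{LP}_\varepsilon)/2$ is also the optimal adversarial classification risk at attack radius $\varepsilon/2$ under equal priors [2, 15], so our rates apply to that risk on the line. For empirical measures in the Prokhorov metric, the exponent $1/3$ goes back to Dudley [5].

*Functionals of Discrete Distributions.* The closest results concern TV on $k$ symbols, which can be estimated to accuracy $\tau$ from order $k/(\tau^2\log k)$ samples and no fewer [19, 10, 3]. The functional $\Delta$ used below is modelled on one in [10]. Hao and Orlitsky [7] obtain logarithmic gains for broad classes of additive functionals. Discrete TV is the special case of (1) in which the atoms lie more than $\varepsilon$ apart, so that neighbours do not interact. For Wasserstein distances in $\mathbb R^d$, a lower bound of order $(n\log n)^{-1/d}$ appears in [12]. Our method uses the order of the line and does not address that problem.

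*Extrapolation in the Sample Size.* Our estimator is a generalized jackknife [16]; see [9] for the limitations of jackknives of fixed order. Extrapolation of a Poissonized curve goes back to Good and Toulmin [6], and was carried to $n\log n$ samples for species counting in [13]. Complex analysis was used to study linear estimators in [14]. What is needed here is a bound at complex sample sizes for a matching problem with no product formula.

*Random Matchings and Telegraph Equations.* Sentenac et al. [17] compute the limiting maximum matching between two uniform samples, using uncrossing and a random walk. Our equation holds for arbitrary distributions at finite intensity. It is the Goldstein–Kac telegraph system [11] in characteristic coordinates, posed on an irregular domain. Our energy estimates use exponential weights in the manner of Davies [4].

### 1.2 Mathematical Notation

Throughout, $\varepsilon>0$, and $P,Q$ are Borel probability measures on $\mathbb R$ with distribution functions $F,G$. We write $\rho=\mathrm{LP}_\varepsilon(P,Q)$. The quantile functions are $x(u)$ and $y(w)$, so $x(u)\le s$ if and only if $u\le F(s)$, and likewise for $y$ and $G$.

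We observe independent samples $X_1,\dots,X_n\sim P$ and $Y_1,\dots,Y_n\sim Q$. The empirical measures of the first $m$ points are $\widehat P_m$ and $\widehat Q_m$. Constants denoted $C$, and those implicit in $\asymp$ and $\gtrsim$, are universal. Logarithms are natural, and $|J|$ is the length of an interval $J$.

The *cells* are $I_j=(j\varepsilon,(j+1)\varepsilon]$ for $j\in\mathbb Z$. For $r>0$, put
$$\psi_r(m)=\min\{m,\sqrt{m/r}\},\qquad \Delta(r)=\sum_j\big[\psi_r(P(I_j))+\psi_r(Q(I_j))\big]. \tag{2}$$
The function $\psi_r$ is nondecreasing, subadditive and 1-Lipschitz. The function $\Delta$ is nonincreasing, and
$$\Delta(r/\kappa^2)\le\kappa\,\Delta(r)\quad(\kappa\ge1). \tag{3}$$
If $P$ and $Q$ are carried by $K$ cells, then $\Delta(r)\le2\sqrt{K/r}$.

### 1.3 Preliminaries in Matching and Testing

Let $\mathcal B^\varepsilon$ be the closed $\varepsilon$-neighbourhood of $\mathcal B$. Strassen's theorem [18] states that
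$$\rho=\sup_{\mathcal B\text{ closed}}\big[Q(\mathcal B)-P(\mathcal B^\varepsilon)\big]. \tag{4}$$
For finite multisets $\mathsf P,\mathsf Q\subset\mathbb R$, let $\nu(\mathsf P,\mathsf Q)$ be the size of a largest matching between them whose pairs are at distance at most $\varepsilon$. Viewing multisets as counting measures, Hall's theorem gives
$$\mathsf Q(\mathbb R)-\nu(\mathsf P,\mathsf Q)=\max_{\mathcal B\text{ finite}}\big[\mathsf Q(\mathcal B)-\mathsf P(\mathcal B^\varepsilon)\big]. \tag{5}$$
Thus $\mathrm{LP}_\varepsilon(\widehat P_m,\widehat Q_m)$ is the fraction of unmatched points. A greedy pass over the sorted samples computes it [17, Proposition 1].

We use the following case of [3, Theorem 1.1 and Corollary 3.2].

**Fact 1.1 (Tolerant testing).** *There is $c_0\in(0,1/2]$ with the following property. Let $k\ge2$, let $0<\tau\le c_0$, and let $p$ be uniform on $k$ symbols. Any test that uses $n$ samples from $q$ to distinguish $\mathrm{TV}(p,q)\le\tau/2$ from $\mathrm{TV}(p,q)\ge\tau$ with probability at least $4/5$ has $n\ge c_0k/(\tau^2\log k)$.*

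## 2 The Plug-in Estimator at Complex Sample Sizes

We first turn the sample size into a continuous parameter.

**Definition 2.1 (Plug-in curve).** Let $\mu_{ij}=\mathbb E\,\nu(\{X_1,\dots,X_i\},\{Y_1,\dots,Y_j\})$. The plug-in curve is the entire function
$$g(z)=1-\frac{e^{-2z}}{z}\sum_{i,j\ge1}\mu_{ij}\frac{z^{i+j}}{i!\,j!}. \tag{6}$$

For $z>0$, the number $z(1-g(z))$ is the expected matching size when both sample sizes are independent Poisson variables of mean $z$. Since $|\mu_{ij}-\mu_{mm}|\le|i-m|+|j-m|$, every integer $m\ge1$ satisfies
$$\big|\mathbb E\,\mathrm{LP}_\varepsilon(\widehat P_m,\widehat Q_m)-g(m)\big|\le 2/\sqrt m. \tag{7}$$

Bounding (6) term by term gives exponentially large estimates away from the positive axis. To find the cancellation, we use quantile coordinates and divide $(0,1)^2$ into
$$U=\{y(w)>x(u)+\varepsilon\},\qquad S=\{|y(w)-x(u)|\le\varepsilon\},\qquad L=\{y(w)<x(u)-\varepsilon\}.$$
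As $u$ increases, each row passes through $U,S,L$ in this order. As $w$ increases, each column passes through $L,S,U$. Some of these intervals may be empty.

**Proposition 2.2 (Telegraph representation).** *For every $z\in\mathbb C$, there are bounded measurable complex functions $\xi,\eta$ on the unit square such that*
$$\xi(u,w)=z\int_0^u\big[\mathbf 1_S(\eta-\xi)\big](s,w)\,ds,\qquad \eta(u,w)=1-z\int_0^w\big[\mathbf 1_S(\eta-\xi)\big](u,s)\,ds, \tag{8}$$
*and $g(z)=1-\int_0^1\xi(1,w)\,dw$.*

Appendix A contains all proofs. For $z>0$, the quantities $\xi$ and $1-\eta$ are the probabilities that one extra point enlarges the matching. One can also read (8) as a heat exchanger: cold rows and hot columns cross, and exchange heat in $S$. Note that $\xi=0$ on $U$ and $\eta=1$ on $L$.

The system dissipates energy whenever $\operatorname{Re}z\ge0$.

**Corollary 2.3 (Energy identity).** *With $r=\operatorname{Re}z$,*
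$$2\operatorname{Re}g(z)=2r\iint_S|\xi-\eta|^2+\int_0^1|1-\xi(1,w)|^2dw+\int_0^1|\eta(u,1)|^2du. \tag{9}$$
*Moreover, $|1-g(z)|\le1$ when $r\ge0$.*

**Remark 2.4 (Uniform scores).** If $P=Q$ is uniform on $[0,1]$, then $S$ is the strip $|w-u|\le\varepsilon$. On the infinite strip, the solution depending only on $w-u$ has $\eta-\xi=1/(1+2z\varepsilon)$. Its matched fraction is $2z\varepsilon/(1+2z\varepsilon)$, which agrees with the limit in [17, Theorem 1].

## 3 Bias in the Right Half-Plane

To obtain the sharp rate, we need $g(z)$ to be close to $\rho$ at complex $z$. We derive this from two one-sided estimates. The first is a standard empirical-process bound.

**Proposition 3.1 (Upper bound on the real axis).** *For $r>0$, we have $g(r)\le\rho+8\Delta(r)$.*

On the positive axis, Jensen's inequality gives $g\ge\rho$. Elsewhere the weights in (6) are complex and that argument is unavailable. The next result replaces it, and is the main technical step.

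**Proposition 3.2 (Lower bound on the real part).** *For $\operatorname{Re}z>0$,*
$$\operatorname{Re}g(z)\ge\rho-20\,\Delta(\operatorname{Re}z).$$

The proof converts an optimal set in (4) into disjoint diagonal bands joining $U$ to $L$, of total width at least $2\rho$. Along each band the solution must pass between the values $0$ and $1$. This costs energy nearly equal to the width of the band, whatever the solution does elsewhere.

A nonnegative real part and one value on the real axis control an analytic function. The two propositions therefore give a two-sided bound.

**Theorem 3.3 (Bias at complex sample sizes).** *For all $P,Q$ on $\mathbb R$ and all $z$ with $r=\operatorname{Re}z>0$,*
$$|g(z)-\rho|\le200\,\frac{|z|^2}{r^2}\,\Delta(r). \tag{10}$$

## 4 Minimax Estimation of the Shift

Fix an integer $1\le D\le n$, and put $\lambda=\lfloor n/D\rfloor$ and $T=D(D+1)$. Define
$$\widehat\rho_D=\sum_{k=1}^D\gamma_k\,\mathrm{LP}_\varepsilon(\widehat P_{k\lambda},\widehat Q_{k\lambda}),\qquad \gamma_k=\frac{24\,(-1)^{D-k}k^4}{T^3(T+4)}\binom Dk\binom{D+k}k. \tag{11}$$
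The weights sum to one and depend only on $D$. The choice $D=1$ gives the plug-in estimator. After one sort, computing (11) takes $O(nD)$ arithmetic operations.

**Theorem 4.1 (Error of the extrapolated estimator).** *For all $P,Q$ on $\mathbb R$ and all $s>0$, with probability at least $1-2e^{-s^2}$,*
$$|\widehat\rho_D-\rho|\le C\,\Delta(nD)+(6+3s)\frac{6^D}{\sqrt n}.$$

The first term is the bound of Proposition 3.1 at $nD$ samples. The second is the price of extrapolation, and is polynomially small when $D$ is a small multiple of $\log n$. No support assumption is made, so the theorem covers unbounded scores such as negative log-likelihoods.

For an integer $K\ge4$, let $\mathcal P_K$ be the set of all distributions on $(0,K\varepsilon]$. Our main result follows.

**Theorem 4.2 (Minimax rate for LP shifts).** *For all $n\ge1$, $K\ge4$ and $\varepsilon>0$,*
$$\inf_{\widehat\rho}\ \sup_{P,Q\in\mathcal P_K}\mathbb E\big|\widehat\rho-\mathrm{LP}_\varepsilon(P,Q)\big|\ \asymp\ \min\Big\{1,\sqrt{\frac{K}{n\log K}}\Big\}.$$
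*For $n\ge K/\log K$, the estimator (11) with $D=\lceil\frac15\log K\rceil$ attains this rate. The worst-case risk of the plug-in estimator is of order $\min\{1,\sqrt{K/n}\}$.*

In particular, when $K/\log K\ll n\ll K$, the shift can be estimated uniformly consistently although almost all cells contain no sample. The constants have not been optimized, and we make no claim about the gain at small $K$.

Varying $\varepsilon$ gives a result for the Prokhorov metric $\pi(P,Q)=\inf\{\varepsilon>0:\mathrm{LP}_\varepsilon(P,Q)\le\varepsilon\}$.

**Corollary 4.3 (Prokhorov metric).** *For $n\ge2$, with the supremum over all distributions on $[0,1]$,*
$$\inf_{\widehat\pi}\ \sup_{P,Q}\ \mathbb E|\widehat\pi-\pi(P,Q)|\asymp(n\log n)^{-1/3}.$$
*The worst-case risk of $\pi(\widehat P_n,\widehat Q_n)$ is $\gtrsim n^{-1/3}$.*

We now return to prediction sets. Suppose that a shift from $P$ to $Q$ has been observed, and coverage is wanted under every shift that is no larger. By [1, Section 3], a finite score threshold $q$ has worst-case coverage
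$$\mathrm{Cov}(q)=\big(F(q-\varepsilon)-\rho\big)_+$$
over $\mathbb B_{\varepsilon,\rho}(P)$. Set $\mathrm{Cov}(\infty)=1$.

Fix $\alpha\in(0,1)$. Call a data-dependent threshold $\widehat q$ *$\tau$-tight* if, for all $P,Q\in\mathcal P_K$ with $F$ continuous, both of the following hold with probability at least $4/5$:

- $\mathrm{Cov}(\widehat q)\ge1-\alpha$;
- if $\rho\le\alpha/2$, then $\mathrm{Cov}(\widehat q)\le1-\alpha+\tau$.

**Corollary 4.4 (Calibration to an observed shift).** *For $0<\tau\le c_0\alpha/4$, the least $n$ for which a $\tau$-tight threshold exists is of order $K/(\tau^2\log K)$.*

**Remark 4.5 (Why scalar scores are needed).** Take any norm on $\mathbb R^d$ with $d\ge2$. Let $v$ maximize the Euclidean length over the closed ball of radius $\varepsilon$, and let $v'\ne0$ be orthogonal to $v$. Then $\|v+sv'\|>\varepsilon$ for all $s\ne0$. For distributions on the segments $\{sv'\}$ and $\{v+sv'\}$, $0\le s\le1$, the LP cost therefore equals the TV distance between the laws of $s$. Fact 1.1 with $k\to\infty$ rules out uniformly consistent estimation. So neither our rate nor the plug-in bound stated in [8] holds uniformly for $d\ge2$.

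## References

[1] L. Aolaritei, Z. O. Wang, J. Zhu, M. I. Jordan and Y. Marzouk. Conformal prediction under Lévy–Prokhorov distribution shifts: Robustness to local and global perturbations. arXiv:2502.14105, 2025.

[2] A. N. Bhagoji, D. Cullina and P. Mittal. Lower bounds on adversarial robustness from optimal transport. *NeurIPS*, 2019.

[3] C. L. Canonne, A. Jain, G. Kamath and J. Li. The price of tolerance in distribution testing. *COLT*, 2022. Numbering as in arXiv:2106.13414.

[4] E. B. Davies. Explicit constants for Gaussian upper bounds on heat kernels. *Amer. J. Math.* 109, 1987.

[5] R. M. Dudley. The speed of mean Glivenko–Cantelli convergence. *Ann. Math. Statist.* 40, 1969.

[6] I. J. Good and G. H. Toulmin. The number of new species, and the increase in population coverage, when a sample is increased. *Biometrika* 43, 1956.

[7] Y. Hao and A. Orlitsky. Data amplification: Instance-optimal property estimation. *ICML*, 2020.

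[8] M. Harel and S. Mannor. The perturbed variation. *NeurIPS*, 2012.

[9] J. Jiao and Y. Han. Bias correction with jackknife, bootstrap, and Taylor series. *IEEE Trans. Inform. Theory* 66, 2020.

[10] J. Jiao, Y. Han and T. Weissman. Minimax estimation of the $L_1$ distance. *IEEE Trans. Inform. Theory* 64, 2018.

[11] M. Kac. A stochastic model related to the telegrapher's equation. *Rocky Mountain J. Math.* 4, 1974.

[12] J. Niles-Weed and P. Rigollet. Estimation of Wasserstein distances in the spiked transport model. *Bernoulli* 28, 2022.

[13] A. Orlitsky, A. T. Suresh and Y. Wu. Optimal prediction of the number of unseen species. *PNAS* 113, 2016.

[14] Y. Polyanskiy, A. T. Suresh and Y. Wu. Sample complexity of population recovery. *COLT*, 2017.

[15] M. S. Pydi and V. Jog. Adversarial risk via optimal transport and optimal couplings. *ICML*, 2020.

[16] W. R. Schucany, H. L. Gray and D. B. Owen. On bias reduction in estimation. *J. Amer. Statist. Assoc.* 66, 1971.

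[17] F. Sentenac, N. Noiry, M. Lerasle, L. Ménard and V. Perchet. Online matching in geometric random graphs. arXiv:2306.07891, 2023.

[18] V. Strassen. The existence of probability measures with given marginals. *Ann. Math. Statist.* 36, 1965.

[19] G. Valiant and P. Valiant. The power of linear estimators. *FOCS*, 2011.

## A Proofs

### A.1 Proofs of Section 2

**Proof of Proposition 2.2.** First let $z>0$. Let $\mathsf X,\mathsf Y$ be independent Poisson processes of rate $z$ on $(0,1)$, with $u\in\mathsf X$ adjacent to $w\in\mathsf Y$ when $(u,w)\in S$. Write $\nu$ for the matching number, $\mathsf X_u=\mathsf X\cap(0,u)$, $\mathsf Y_w=\mathsf Y\cap(0,w)$, and $+$ for adding a point. Define
$$\xi(u,w)=\mathbb E[\nu(\mathsf X_u,\mathsf Y_w+w)-\nu(\mathsf X_u,\mathsf Y_w)],$$
$$1-\eta(u,w)=\mathbb E[\nu(\mathsf X_u+u,\mathsf Y_w)-\nu(\mathsf X_u,\mathsf Y_w)],$$
and the mixed difference
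$$M(u,w)=\mathbb E[\nu(\mathsf X_u+u,\mathsf Y_w+w)-\nu(\mathsf X_u+u,\mathsf Y_w)-\nu(\mathsf X_u,\mathsf Y_w+w)+\nu(\mathsf X_u,\mathsf Y_w)].$$
Adding the points of one process in increasing order and applying Mecke's formula gives
$$\xi(u,w)=z\int_0^uM(s,w)\,ds,\qquad 1-\eta(u,w)=z\int_0^wM(u,s)\,ds,$$
and $\mathbb E\nu(\mathsf X,\mathsf Y)=z\int_0^1\xi(1,w)\,dw$. It remains to show that $M=\mathbf 1_S(\eta-\xi)$.

If $(u,w)\in U$, then $w$ has no neighbour in $\mathsf X_u+u$, so $M=0$. The case of $L$ is symmetric.

If $(u,w)\in S$, we claim that
$$\nu(\mathsf X_u+u,\mathsf Y_w+w)=\nu(\mathsf X_u,\mathsf Y_w)+1.$$
Adding the edge $(u,w)$ proves "$\ge$". Conversely, deleting $u$ and $w$ from a matching destroys at most one edge, unless it contains edges $(u,w')$ and $(u',w)$ with $u'<u$ and $w'<w$. In that case
$$x(u')\le x(u)\le y(w')+\varepsilon,\qquad y(w')\le y(w)\le x(u')+\varepsilon,$$
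so $(u',w')$ can replace those two edges. The claim follows, and gives $M=1-(1-\eta)-\xi=\eta-\xi$.

Finally, conditioning on the numbers of points writes each of $\xi$ and $1-\eta$ as
$$e^{-z(u+w)}\sum_{i,j\ge0}a_{ij}(u,w)\frac{(zu)^i(zw)^j}{i!\,j!},$$
with measurable coefficients in $[0,1]$ that do not depend on $z$. These series are entire and bounded by $e^{4|z|}$. The identity theorem extends the equations to all complex $z$. ∎

**Proof of Corollary 2.3.** By (8), $\xi$ is Lipschitz along rows and $\eta$ along columns. For every constant $\zeta$, almost everywhere,
$$\partial_u|\xi-\zeta|^2+\partial_w|\eta-\zeta|^2=-2r\,\mathbf 1_S|\xi-\eta|^2. \tag{12}$$
Integrating with $\zeta=0$ gives
$$\int_0^1|\xi(1,w)|^2dw+\int_0^1|\eta(u,1)|^2du+2r\iint_S|\xi-\eta|^2=1.$$
Since $\int_0^1\xi(1,w)\,dw=1-g(z)$, expanding $|1-\xi|^2$ gives (9). The last assertion follows from Cauchy–Schwarz. ∎

### A.2 Proofs of Section 3

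**Proof of Proposition 3.1.** Let $\mathsf P,\mathsf Q$ be independent Poisson processes with intensities $rP,rQ$. Then $rg(r)$ is the expectation of (5).

For a maximizer $\mathcal B$, the set $\mathcal B^\varepsilon$ is a disjoint union of intervals $[s_i,s_i']$ of length at least $2\varepsilon$. Enlarge $\mathcal B$ to $\bigcup_i[s_i+\varepsilon,s_i'-\varepsilon]$, which leaves $\mathcal B^\varepsilon$ unchanged. Each of $\mathcal B$ and $\mathcal B^\varepsilon$ now meets every cell in at most two intervals. By (4),
$$g(r)\le\rho+2\sum_j\Big(\mathbb E\sup_{J\subset I_j}\Big|\frac{\mathsf P(J)}r-P(J)\Big|+\mathbb E\sup_{J\subset I_j}\Big|\frac{\mathsf Q(J)}r-Q(J)\Big|\Big),$$
where $J$ ranges over intervals. For a cell of mass $m$, the expected supremum is at most $2m$. By Doob's $L^2$ inequality it is also at most $4\sqrt{m/r}$. Hence it is at most $4\psi_r(m)$. ∎

The proof of Proposition 3.2 uses two lemmas. Both hold for any bounded solution of (8) with $r=\operatorname{Re}z>0$. Put
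$$h_\pm(s)=G(s\pm\varepsilon)-F(s),\qquad e(w)=F(y(w)+\varepsilon).$$
Then $h_-\le h_+$. Also, $(u,w)\in L$ exactly when $u>e(w)$, so $\xi(e(w),w)=\xi(1,w)$.

**Lemma A.1 (Energy of one band).** *Suppose that $a\le c\le b$ and $t<t'$ satisfy*
$$h_+(a)\le t,\qquad h_-\le t\text{ on }[a,c),\qquad h_+\ge t'\text{ on }[c,b],\qquad h_-(b)\ge t'. \tag{13}$$
*Let $W=(G(a+\varepsilon),G(b-\varepsilon))$ and*
$$\Pi=\{(u,w):F(a)<u<F(b),\ t<w-u<t'\}.$$
*Then $b-a>2\varepsilon$, $\Pi\subset(F(a),F(b))\times W$, and*
$$2r\iint_{S\cap\Pi}|\xi-\eta|^2+\int_W\mathbf 1\{t<w-e(w)<t'\}\,|1-\xi(1,w)|^2dw\ \ge\ t'-t-5\psi_r(|W|). \tag{14}$$

*Proof.* Put $u_0=F(a)$, $u_1=F(c)$ and $u_2=F(b)$. The outer conditions in (13) say that $G(a+\varepsilon)\le u_0+t$ and $u_2+t'\le G(b-\varepsilon)$. This proves the first two assertions, and shows that
$$m:=|W|\ge(u_2-u_0)+(t'-t).$$
If $m\le1/r$, the right side of (14) is negative. Assume therefore that $m>1/r$.

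*Step 1: Geometry.* Let $\Pi_1=\Pi\cap\{u<u_1\}$ and $\Pi_2=\Pi\cap\{u>u_1\}$. We need four facts.

(i) *$\Pi_1$ does not meet $L$.* For $(u,w)\in\Pi_1$ we have $x(u)\in(a,c]$. If the point were in $L$, any $s$ slightly below $x(u)$ would satisfy $F(s)<u$ and $G(s-\varepsilon)\ge w$. Then $h_-(s)>w-u>t$, contrary to (13).

(ii) *$\Pi_2$ does not meet $U$.* For $(u,w)\in\Pi_2\cap U$, the point $s=x(u)\in(c,b]$ would satisfy $F(s)\ge u$ and $G(s+\varepsilon)<w$. Then $h_+(s)<t'$, contrary to (13).

(iii) *For $w\in W$, we have $\xi(u_0,w)=0$ and $e(w)\le u_2$.* Both follow from $a+\varepsilon<y(w)\le b-\varepsilon$.

(iv) *If $w\in W$ and $e(w)<u_1$, then $w-u_1<t$.* Indeed, $s=y(w)+\varepsilon$ lies in $(a,c)$, so $t\ge h_-(s)\ge w-e(w)>w-u_1$.

*Step 2: Weights.* Put
$$\theta=\sqrt{r/m}\le r,\qquad \sigma=1/m=\theta^2/r,\qquad d(u,w)=\min\{w-u-t,\ t'-w+u\}.$$
On the strips $u_0\le u\le u_1$ and $u_1\le u\le u_2$ respectively, define
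$$\varphi_1=\big(\theta d-\sigma(u-u_0)\big)_+,\qquad \varphi_2=-\big(\theta d-\sigma(u_2-u)\big)_+.$$
Let $\omega_i=e^{\varphi_i}-1$. Then $\omega_1\ge0$ and $-1<\omega_2\le0$. Both weights vanish unless $t<w-u<t'$.

Almost everywhere on $\{\varphi_i\ne0\}$, we have $\partial_w\varphi_i=s$ and $\partial_u\varphi_i=-\sigma-s$, with $s=\pm\theta$. The matrix
$$\begin{pmatrix}2r+\sigma+s&-2r\\-2r&2r-s\end{pmatrix}$$
has positive diagonal and determinant $\sigma(2r-s)-\theta^2\ge0$. Hence, for all complex $p,q$,
$$(\partial_u\varphi_i)|p|^2+(\partial_w\varphi_i)|q|^2\le2r|p-q|^2.$$
Combining this with (12), and using $e^{\varphi_i}-\omega_i=1$, we obtain almost everywhere in $S$
$$\partial_u\big(\omega_i|\xi-\zeta|^2\big)+\partial_w\big(\omega_i|\eta-\zeta|^2\big)\le2r\,\mathbf 1_{\Pi_i}|\xi-\eta|^2. \tag{15}$$
We integrate the first term along rows and the second along columns. This requires no regularity of the boundary of $S$.

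*Step 3: The first strip.* Take $i=1$ and $\zeta=0$. The function $\omega_1|\xi|^2$ vanishes on $U$, on $L$ by (i), and at $u=u_0$ by (iii). Each row therefore contributes $\omega_1(u_1,w)|\xi(u_1,w)|^2$.

In each column, $\omega_1$ vanishes at the lower end of $S$, by (i) and continuity. Since $\omega_1\ge0$, the column's contribution is nonnegative. Thus
$$\int\omega_1(u_1,w)|\xi(u_1,w)|^2dw\le2r\iint_{S\cap\Pi_1}|\xi-\eta|^2. \tag{16}$$

*Step 4: The second strip.* Take $i=2$ and $\zeta=1$. Each column contributes zero, because $\eta=1$ at the lower end of $S$, and $\omega_2=0$ at the upper end by (ii).

On rows outside $W$ the weight vanishes. A row $w\in W$ with $e(w)<u_1$ contributes zero, and has $\omega_2(u_1,w)=0$ by (iv). By (ii) and (iii), every other row contributes
$$\omega_2(e(w),w)|1-\xi(1,w)|^2-\omega_2(u_1,w)|1-\xi(u_1,w)|^2.$$
Since $|\omega_2|\le\mathbf 1\{t<w-u<t'\}$, we get
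$$\begin{aligned}\int|\omega_2(u_1,w)|\,|1-\xi(u_1,w)|^2dw\le{}&2r\iint_{S\cap\Pi_2}|\xi-\eta|^2\\&+\int_W\mathbf 1\{t<w-e(w)<t'\}|1-\xi(1,w)|^2dw.\end{aligned} \tag{17}$$
If a strip has zero width, the corresponding inequality follows directly from (iii) and (iv).

*Step 5: The common edge.* On the line $u=u_1$, put $\Lambda=(\theta d-1)_+$. Since $\sigma(u_2-u_0)\le1$, we have $\omega_1\ge e^\Lambda-1$ and $|\omega_2|\ge1-e^{-\Lambda}$ there. Minimizing over $\xi\in\mathbb C$ gives
$$(e^\Lambda-1)|\xi|^2+(1-e^{-\Lambda})|1-\xi|^2\ge\tanh(\Lambda/2).$$
Adding (16) and (17), the left side of (14) is at least
$$\int_{u_1+t}^{u_1+t'}\tanh(\Lambda/2)\,dw\ge t'-t-\frac{2(1+2\log2)}\theta\ge t'-t-5\sqrt{m/r}.$$
Here we used $\int_0^\infty(1-\tanh(s/2))\,ds=2\log2$. ∎

**Lemma A.2 (Energy of a rectangle).** *Let $P,Q$ have finite support, and let $B>A+2\varepsilon$. Put $V=(F(A),F(B))$ and $W=(G(A+\varepsilon),G(B-\varepsilon))$. Then*
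$$2r\iint_{S\cap(V\times W)}|\xi-\eta|^2+\int_W|1-\xi(1,w)|^2dw\ \ge\ |W|-|V|-20\sum_{j:\,I_j\cap(A,B]\ne\emptyset}\psi_r(Q(I_j)).$$

*Proof.* Put $t_0=h_+(A)$ and $t_*=h_-(B)$, so that $t_*-t_0=|W|-|V|$. We may assume $t_0<t_*$.

The functions $h_\pm$ are right-continuous step functions. Let $\mathcal T$ be the finite set consisting of $A$, $B$ and their jump points in $[A,B]$. For $t_0\le t<t_*$, define
$$b(t)=\min\{s\in\mathcal T:h_-(s)>t\},\qquad a(t)=\max\{s\in\mathcal T:s\le b(t),\ h_+(s)\le t\}.$$
The two sets contain $B$ and $A$ respectively. Both $a(\cdot)$ and $b(\cdot)$ are nondecreasing right-continuous step functions. Moreover $a(t)<b(t)$, because $h_-\le h_+$.

As long as $t_{i-1}<t_*$, set
$$a_i=a(t_{i-1}),\qquad c_i=b(t_{i-1}),\qquad t_i=\sup\{t<t_*:a(t)<c_i\},\qquad b_i=b(t_i-).$$
Right-continuity gives $t_i>t_{i-1}$. If $t_i<t_*$, it also gives $a_{i+1}\ge c_i$. The points $c_i\in\mathcal T$ thus increase strictly, and the construction reaches $t_*$ after finitely many steps.

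The tuple $(a_i,c_i,b_i,t_{i-1},t_i)$ satisfies (13). The first two conditions hold by definition. For $t$ slightly below $t_i$, we have $b(t)=b_i$ and $a(t)<c_i$. Hence $h_-(b_i)>t$ and $h_+>t$ on $[c_i,b_i]$. Letting $t\uparrow t_i$ gives the other two conditions.

Now sum (14) over $i$. The bands lie in $V\times W$, and the level intervals $(t_{i-1},t_i)$ are disjoint, so neither energy term is counted twice. The widths sum to $|W|-|V|$.

The $i$-th loss is at most $5\psi_r(Q((a_i,b_i]))$. Since $b_i\le c_{i+1}\le a_{i+2}$, the intervals $(a_i,b_i]$ with indices of equal parity are disjoint. Each is longer than $2\varepsilon$, so a cell meets at most four of the intervals in total. Subadditivity of $\psi_r$ completes the proof. ∎

**Proof of Proposition 3.2.**

*Step 1: Finite supports.* If $\rho=0$, the claim follows from (9). Otherwise, take a finite maximizer $\mathcal B$ in (4), and list the components of $\mathcal B^\varepsilon$ in increasing order as $[s_i,B_i]$, $1\le i\le k$.

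Choose $A_i<s_i$ so close to $s_i$ that $P((A_i,s_i))=0$ and, for $i\ge2$, $A_i>B_{i-1}$. Then $B_i>A_i+2\varepsilon$. Choose $B_0$ far to the left of these points and both supports, and $A_{k+1}$ far to the right. Put
$$V_i=(F(A_i),F(B_i)),\qquad W_i=(G(A_i+\varepsilon),G(B_i-\varepsilon))\qquad(1\le i\le k),$$
$$V_i'=(F(B_i),F(A_{i+1})),\qquad W_i'=(G(B_i-\varepsilon),G(A_{i+1}+\varepsilon))\qquad(0\le i\le k).$$
Up to endpoints, the $V_i$ and $V_i'$ partition $(0,1)$, as do the $W_i$ and $W_i'$. Hence
$$\sum_i(|V_i'|-|W_i'|)=\sum_i(|W_i|-|V_i|)\ge Q(\mathcal B)-P(\mathcal B^\varepsilon)=\rho.$$

Apply Lemma A.2 to each $V_i\times W_i$. Next, exchanging $P$ and $Q$ turns a solution of (8) into the solution
$$\widetilde\xi(w,u)=1-\eta(u,w),\qquad\widetilde\eta(w,u)=1-\xi(u,w).$$
For this solution, Lemma A.2 with endpoints $B_i-\varepsilon$ and $A_{i+1}+\varepsilon$ gives
$$2r\iint_{S\cap(V_i'\times W_i')}|\xi-\eta|^2+\int_{V_i'}|\eta(u,1)|^2du\ge|V_i'|-|W_i'|-20\sum_j\psi_r(P(I_j)),$$
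where the sum runs over the cells meeting $(B_i-\varepsilon,A_{i+1}+\varepsilon]$.

Each of the families $(A_i,B_i]$ and $(B_i-\varepsilon,A_{i+1}+\varepsilon]$ consists of disjoint intervals longer than $2\varepsilon$. A cell meets at most two members of each family. All the rectangles are disjoint, so summing and using (9) gives $2\operatorname{Re}g(z)\ge2\rho-40\Delta(r)$.

*Step 2: General distributions.* Apply Step 1 with $(\widehat P_N,\widehat Q_N)$ in place of $(P,Q)$, and let $N\to\infty$. The following hold almost surely.

- Every $\mu_{ij}$ converges to its population value, by the strong law for V-statistics with bounded kernels. Hence $g(z)$ converges, by dominated convergence in (6).
- The cell masses converge in $\ell^1$, so $\Delta(r)$ converges.
- By (4) and the strong law, $\liminf_N\mathrm{LP}_\varepsilon(\widehat P_N,\widehat Q_N)\ge\rho$.

The inequality therefore passes to the limit. ∎

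**Proof of Theorem 3.3.** Fix $z$, and let $\Phi=g-\rho+20\Delta(r/2)$. By Proposition 3.2, $\operatorname{Re}\Phi\ge0$ on the half-plane $\{\operatorname{Re}\zeta>r/2\}$. By Proposition 3.1 and (3), $\Phi(r)$ is real and at most $37\Delta(r)$.

The map $\zeta\mapsto(\zeta-r)/\zeta$ takes this half-plane onto the unit disc and sends $r$ to $0$. Put $t=|z-r|/|z|$, so that $1-t^2=r^2/|z|^2$. The Schwarz lemma for functions with nonnegative real part gives
$$|\Phi(z)|\le\frac{1+t}{1-t}\,\Phi(r)\le\frac{4|z|^2}{r^2}\cdot37\Delta(r).$$
Since $20\Delta(r/2)\le29\Delta(r)$, the bound (10) follows. ∎

### A.3 Proofs of Section 4

**Proof of Theorem 4.1.**

*Step 1: The weights are residues.* Put
$$R(\zeta)=\zeta^3\prod_{k=1}^D\frac{\zeta+k}{\zeta-k},\qquad Z=\frac{T^3(T+4)}{24}.$$
The residue of $R$ at $k$ is
$$\frac{(-1)^{D-k}k^3\,(D+k)!}{k!\,(k-1)!\,(D-k)!}=Z\gamma_k.$$
At infinity,
$$R(\zeta)=\zeta^3\exp\Big(\frac T\zeta+\frac{T^2}{6\zeta^3}+O(\zeta^{-5})\Big).$$
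The coefficient of $\zeta^{-1}$ is $T^4/24+T^3/6=Z$, so $\sum_k\gamma_k=1$.

Let $\mathcal C$ be the circle with diameter $[0,T]$. It encloses $1,\dots,D$, because $T\ge2D$. Since $g$ is entire,
$$\sum_k\gamma_k\,g(k\lambda)-\rho=\frac1{2\pi iZ}\oint_{\mathcal C}R(\zeta)\big(g(\lambda\zeta)-\rho\big)\,d\zeta. \tag{18}$$

*Step 2: The contour integral.* On $\mathcal C$ we have $\operatorname{Re}\zeta=|\zeta|^2/T$. Hence
$$\Big|\frac{\zeta+k}{\zeta-k}\Big|^2=\frac{|\zeta|^2(1+2k/T)+k^2}{|\zeta|^2(1-2k/T)+k^2},$$
which is largest at $\zeta=T$. We have $(1+s)/(1-s)\le9^s$ on $[0,1/2]$, and $\sum_kk/T=1/2$. It follows that $|R(\zeta)|\le3|\zeta|^3$ on $\mathcal C$.

For $\zeta\in\mathcal C\setminus\{0\}$, put $\kappa=T/|\zeta|\ge1$. Then $|\zeta|/\operatorname{Re}\zeta=\kappa$ and $\operatorname{Re}(\lambda\zeta)=\lambda T/\kappa^2$. Theorem 3.3 and (3) give
$$|g(\lambda\zeta)-\rho|\le200\kappa^3\Delta(\lambda T).$$
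The integrand in (18) is therefore at most $600T^3\Delta(\lambda T)$ in modulus. The contour has length $\pi T$, and $Z\ge T^4/24$. Finally, $\lambda\ge n/(2D)$ gives $\lambda T\ge nD/2$. Thus (18) has modulus at most $C\Delta(nD)$.

*Step 3: Sampling error.* Since $\binom{D+k}k\le2^{D+k}$, we have $\sum_k\binom Dk\binom{D+k}k\le6^D$. Consequently,
$$\sum_k\frac{|\gamma_k|}{k\lambda}\le\frac{24D^3\,6^D}{T^4}\cdot\frac{2D}n\le\frac{3\cdot6^D}n. \tag{19}$$
By (7), (19) and $k\lambda\le n$,
$$\Big|\mathbb E\widehat\rho_D-\sum_k\gamma_k\,g(k\lambda)\Big|\le\frac{6\cdot6^D}{\sqrt n}.$$
Replacing one observation changes each matching number by at most one, so it changes $\widehat\rho_D$ by at most (19). McDiarmid's inequality for the $2n$ observations gives
$$\Pr\big\{|\widehat\rho_D-\mathbb E\widehat\rho_D|>3s\,6^D/\sqrt n\big\}\le2e^{-s^2}.$$
Combining these bounds proves the theorem. ∎

**Proof of Theorem 4.2.**

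*Step 1: Upper bounds.* If $n<K/\log K$, use the estimator $0$. Otherwise $D=\lceil\frac15\log K\rceil\le n$ and $6^D\le6K^{0.36}$. Integrating the tail bound of Theorem 4.1 gives
$$\mathbb E|\widehat\rho_D-\rho|\le C\sqrt{\frac K{nD}}+\frac{CK^{0.36}}{\sqrt n}\le C\sqrt{\frac K{n\log K}}.$$
Taking $D=1$ gives the upper bound for the plug-in estimator, whose error is also at most $1$.

*Step 2: Lower bounds.* Let $k=\lfloor K/2\rfloor$. For a distribution $q$ on $k$ symbols, put
$$P_q=\sum_{i=1}^kq_i\,\mathrm{Unif}(I_{2i-2}).$$
Points in distinct cells of this mixture are more than $\varepsilon$ apart, so
$$\mathrm{LP}_{\varepsilon'}(P_p,P_q)=\mathrm{TV}(p,q)\qquad(0\le\varepsilon'\le\varepsilon). \tag{20}$$
Samples from $q$ can be converted into samples from $P_q$.

Let $p$ be uniform, and set $\tau=\min\{c_0,\sqrt{c_0k/(2n\log k)}\}$. By Markov's inequality, an estimator with worst-case risk below $\tau/20$ has error below $\tau/4$ with probability at least $4/5$. Thresholding it at $3\tau/4$ would contradict Fact 1.1.

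Finally, when $P=Q=P_p$, the plug-in estimate equals $\mathrm{TV}(\widehat p,\widehat q)$, where $\widehat p,\widehat q$ are the empirical cell frequencies. Jensen's inequality and the standard bound on the binomial mean deviation give
$$\mathbb E\,\mathrm{TV}(\widehat p,\widehat q)\ge\frac k{2n}\,\mathbb E\Big|\mathrm{Bin}(n,1/k)-\frac nk\Big|\gtrsim\min\{1,\sqrt{k/n}\}. \tag{21}$$
Since $\rho=0$ here, this proves the last assertion. ∎

**Proof of Corollary 4.3.** Write $\pi=\pi(P,Q)$ and $\tau_n=(n\log n)^{-1/3}$.

*Step 1: Upper bound.* Take $D=\lceil\frac1{12}\log n\rceil$, so that $6^D\le6n^{0.15}$. Let $\widehat\rho_D(\varepsilon)$ denote (11) at tolerance $\varepsilon$, and define
$$\widehat\pi=\int_0^1\mathbf 1\{\widehat\rho_D(\varepsilon)>\varepsilon\}\,d\varepsilon.$$
For $\tau_n\le\varepsilon\le1$, the interval $[0,1]$ meets at most $3/\tau_n$ cells. Theorem 4.1 gives
$$\mathbb E\big(\widehat\rho_D(\varepsilon)-\mathrm{LP}_\varepsilon(P,Q)\big)^2\le\frac C{\tau_nn\log n}+Cn^{-0.7}\le C\tau_n^2.$$

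By monotonicity, $\mathrm{LP}_\varepsilon\ge\pi$ for $\varepsilon<\pi$, and $\mathrm{LP}_\varepsilon\le\pi$ for $\varepsilon>\pi$. So the indicator defining $\widehat\pi$ can differ from $\mathbf 1\{\varepsilon<\pi\}$ only if the estimation error is at least $|\varepsilon-\pi|$. Therefore
$$\mathbb E|\widehat\pi-\pi|\le\tau_n+\int_{\mathbb R}\min\Big\{1,\frac{C\tau_n^2}{(\varepsilon-\pi)^2}\Big\}\,d\varepsilon\le C\tau_n.$$

*Step 2: Lower bounds.* Use the mixtures in (20) with $\varepsilon=1/(2k)$. They are supported in $[0,1]$ and satisfy
$$\min\{\varepsilon,\mathrm{TV}(p,q)\}\le\pi(P_p,P_q)\le\mathrm{TV}(p,q).$$
Take $k=\lceil1/\tau_n\rceil$ and $\tau=c_0/k\le\varepsilon$. Since $2\le k\le n$ and $k^3\ge n\log n$, we have $n<c_0k/(\tau^2\log k)$. The testing argument above gives risk at least $\tau/20\gtrsim\tau_n$.

For the plug-in estimator, take instead $k=\lceil n^{1/3}\rceil$ and $P=Q=P_p$. Then
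$$\pi(\widehat P_n,\widehat Q_n)\ge\min\{\varepsilon,\mathrm{TV}(\widehat p,\widehat q)\}.$$
Cauchy–Schwarz gives $\mathbb E\,\mathrm{TV}(\widehat p,\widehat q)^2\le k/n$. By (21) and the Paley–Zygmund inequality, the minimum above is $\gtrsim n^{-1/3}$ with probability bounded away from zero. ∎

**Proof of Corollary 4.4.**

*Step 1: Sufficiency.* Let $n\ge CK/(\tau^2\log K)$ with $C$ large, so that in particular $1/n\le\tau/2$. Let $\widehat F_n$ be the distribution function of $\widehat P_n$. By Theorem 4.2 and the Dvoretzky–Kiefer–Wolfowitz inequality, with probability at least $4/5$,
$$|\widehat\rho_D-\rho|\le\tau/8\qquad\text{and}\qquad\sup_s|\widehat F_n(s)-F(s)|\le\tau/8.$$
Put $\beta=1-\alpha+\widehat\rho_D+\tau/4$. If $\beta\in(0,1]$, let $\widehat q$ be the $\beta$-quantile of $\widehat P_n$ plus $\varepsilon$. Otherwise let $\widehat q=\infty$, which has coverage $1$.

Work on the event above. If $\rho\le\alpha/2$, then $\beta\in(0,1]$. Whenever $\widehat q$ is finite, the almost sure absence of ties gives $\widehat F_n(\widehat q-\varepsilon)\in[\beta,\beta+1/n]$. Hence $F(\widehat q-\varepsilon)-\rho\in[1-\alpha,1-\alpha+\tau]$, as required.

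*Step 2: Necessity.* Apply a $\tau$-tight rule to $P=P_p$ and $Q=P_q$, with $p$ uniform. The function $F$ is then known and continuous, so we can compute $F(\widehat q-\varepsilon)$, with $F(\infty)=1$.

If $\mathrm{TV}(p,q)\le2\tau$, this statistic is at most $1-\alpha+3\tau$ with probability at least $4/5$. If $\mathrm{TV}(p,q)\ge4\tau$, it is at least $1-\alpha+4\tau$ with probability at least $4/5$. Fact 1.1 at accuracy $4\tau$ now gives $n\gtrsim K/(\tau^2\log K)$. ∎
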